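# Distribution Regression with Three or More Samples per Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution regression each response depends on a probability distribution that is seen only through a sample, called a bag. We study the case where the distributions range over an unknown $d$-dimensional family, indexed by the mean and ill-posed of order $a$. This is also regression with replicated measurements whose error law is unknown and varies with the covariate. We determine the exponent of the minimax risk for every dimension $d$, smoothness $\beta$, number of bags $m$ and bag size $n$. Bags of size two do not identify the regression function, while bags of size three give a polynomial rate. For bounded $n\ge3$ and $\beta<a+1-d/2$ the rate is $m^{-\beta/(4a+2)}$ up to logarithms, which is slower than the deconvolution rate for a known error law. As $n$ grows, the risk passes through as many as four regimes.

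## 1 Introduction

Ordinary nonparametric regression relates a response to a covariate that is recorded exactly. In distribution regression the covariate is a probability distribution, and only a sample from it is recorded. Póczos, Rinaldo, Singh and Wasserman (2013) asked how many bags, and how many observations per bag, are needed for accurate prediction. They proved an upper bound and left lower bounds open. Their estimator reconstructs each distribution from its own bag, so the bags must grow. They contrast this with measurement error models, in which the error stays of order one.

This paper gives upper and lower bounds for both situations and for all bag sizes between them. The model is the following. Let $\Theta=[0,1]^d$, and let $\{P_\theta:\theta\in\Theta\}$ be a family of distributions on $\mathbb R^d$ in which $P_\theta$ has density $p_\theta$ and mean $\theta$. The unobserved $\theta_1,\dots,\theta_m$ are i.i.d. with density $\pi$. We observe $m$ independent labelled bags,
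$$
Y_i=f(\theta_i)+\mu_i,\qquad X_{i1},\dots,X_{in}\overset{\text{i.i.d.}}{\sim}P_{\theta_i}.
$$
Given $\theta_i$, the noise $\mu_i$ has mean zero and is independent of the bag. The function $f$, the density $\pi$ and the family $\{P_\theta\}$ are all unknown. In particular, the scale and shape of the error $X_{ij}-\theta_i$ may change with $\theta_i$. The goal is to estimate $f$.

*Our main result* is that, for all $n\ge3$, the minimax risk is of order
$$
\rho_0+\min\{\rho_1,\ \rho_2+\rho_3\},\tag{1}
$$
where
$$
\rho_0=m^{-\frac{\beta}{2\beta+d}},\quad
\rho_1=n^{-\frac\beta2},\quad
\rho_2=\big(mn^{1+d/2}\big)^{-\frac{\beta}{2\beta+2a+d}},\quad
\rho_3=\big(mn^{3+d/2}\big)^{-\frac{\beta}{4a+2}}.
$$
This holds up to logarithms, and up to factors $m^{\pm\epsilon}$ on $\rho_1$ and $\rho_2$. The exponent $\epsilon$ is explicit, and is arbitrarily small when the family is sufficiently smooth away from its singular points. For $n\le2$ the risk does not tend to zero.

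The term $\rho_0$ is the rate when the $\theta_i$ are observed, and $\rho_1$ reflects the accuracy of a single bag mean. The term $\rho_2$ is the cost of deconvolution, which is paid even if the family is known. The term $\rho_3$ is the cost of not knowing the family.

**Outline.** Section 2 reviews earlier work. Section 3 gives the estimator and the assumptions, and Section 4 states the bounds. They are proved in Sections 5 and 6. Section 7 works out the regimes and the consequences for prediction, and Section 8 concludes. The lemmas are proved in the supplementary material.

## 2 Related work

For $\beta\le1$, distributions on $\mathbb R^k$ and doubling dimension $d$, Póczos et al. (2013) obtain the rate $m^{-\beta/(2\beta+d)}+n^{-\beta/((k+2)(\beta+d+1))}$. Szabó et al. (2016) analyze ridge regression on mean embeddings, and Kim and Kim (2026) treat a semi-supervised version. These bounds all need growing bags. They do not require the family to be indexed by its mean, and in that respect they are more general than ours.

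For additive errors with a known law, Fan and Truong (1993) found the rate $m^{-\beta/(2\beta+2a+1)}$ in one dimension. Replicates allow an unknown error law, provided that the errors are additive and independent of the covariate (Li and Vuong, 1998; Schennach, 2004). For symmetric errors of this kind, Delaigle, Hall and Meister (2008) show that nothing is lost when the target is smooth enough, and they note that a loss occurs for rough targets.

The closest model to ours is that of Hu and Schennach (2008), where the error law depends on the covariate. They study identification from conditionally independent measurements, using injectivity and a centering condition, and propose a sieve likelihood estimator. Evdokimov and Zeleneev (2024) derive rates when the error is small. For finite mixtures, the use of a few observations per group is studied by Allman, Matias and Rhodes (2009), Vandermeulen and Scott (2019), and Wei and Nguyen (2022). We know of no published minimax rate for a continuous covariate whose error law is unknown, covariate-dependent and of fixed size.

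Several of our tools are standard. Products of replicates are used by Hausman et al. (1991). Writing a function of a latent variable as the conditional mean of a function of a proxy is the idea behind deconvolution kernels and the bridge equation of Miao, Geng and Tchetgen Tchetgen (2018). We also use adaptive dyadic partitions (Birman and Solomyak, 1967), medians of means (Lugosi and Mendelson, 2019), and the equal power sums of Prouhet (1851).

## 3 The Moment-Matching Estimator

Fix $d\ge1$, $\beta>0$, $a>\max(d,3/2)$, an integer $r\ge2(a+\beta+d)$ and a constant $A\ge1$. Note that $a>1+d/2$. Put
$$
J=\lceil\beta\rceil,\qquad \epsilon=\frac{a+\beta}{r-a}\le1 .
$$
Let $\mathcal M$ be the class of models that satisfy the assumptions listed at the end of this section. Constants $c,C$, and those implied by $O(\cdot)$, depend only on $d,\beta,a,r,A$. The estimator may use these five parameters.

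Let $n\ge3$ and fix $t\in\Theta$. We estimate a list of moments localized near $t$, and report the value at $t$ of a model that fits all of them. Set
$$
s=\max(n^{-1/2},\rho_0^{1/\beta}),\qquad h_0=\max(\rho_0,m^\epsilon\rho_2,\rho_3)^{1/\beta}.
$$
We call the bags *small* if $2h_0\le n^{-1/2}$, and *large* otherwise. For small bags $s=n^{-1/2}$.

Each bag is divided into disjoint groups of equal size, as large as possible, numbered from $0$. Group $j$ has empirical measure $\hat P_j$ and mean $\bar X_j$. Group $0$ supplies the weight
$$
\chi=\big(1+|\bar X_0-t|^2/s^2\big)^{-r}.
$$

*Small bags.* Use four groups. If $n=3$, omit group $0$ and set $\chi=1$. Let $\{\psi_\lambda\}$ be a bounded, compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ with scales $2^{-j}\le1$, whose wavelets annihilate polynomials of degree less than $d$ (Daubechies, 1992). We *retain* $\lambda$ if its scale is at least $m^{-4}$ and its support meets $\{|x|\le m\}$.

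Let $\mathcal D$ contain the constant $1$ and the functions $(\psi_\lambda-b)/s$, for retained $\lambda$ and $b\in s\mathbb Z$ with $|b|\le A+1$. The list $\mathcal Z$ consists of the statistics
$$
\chi\,Y^e\,\hat P_1\phi,\qquad
\chi\,(\hat P_1\phi)(\hat P_2\tilde\phi)\,\frac{(\bar X_3-t)_l}{s},
\qquad e\in\{0,1\},\quad \phi,\tilde\phi\in\mathcal D,\quad l\le d .
$$

*Large bags.* If $n\le2J$, set $\hat f=0$. Otherwise use $2J+1$ groups, and let $\mathcal Z$ consist of
$$
\chi\,Y^e\prod_{j=1}^k\frac{(\bar X_j-t)_{l_j}}{s},\qquad e\in\{0,1\},\quad 0\le k\le2J,\quad l_j\le d .
$$

In both cases $\log|\mathcal Z|\le C\log m$. Divide the bags into $k_m=\lceil8\log(m|\mathcal Z|)\rceil$ blocks of size $\lfloor m/k_m\rfloor$, and let $\hat Z$ be the median of the block means of $Z$. If $k_m>m$, set $\hat f=0$. A model in $\mathcal M$, with expectation $\mathbb E'$ and regression function $f'$, is *accepted* if
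$$
|\hat Z-\mathbb E'Z|<3\sqrt{k_m(\mathbb E'Z^2+s^d)/m}\qquad\text{for all }Z\in\mathcal Z .
$$
We define $\hat f(t)$ as the supremum of $f'(t)$ over the accepted models, or $0$ if there are none. Acceptance is an open condition on the vector $(\hat Z)$, so $\hat f(t)$ is measurable. To obtain a function on $\Theta$, we do this on a finite grid and extend piecewise constantly. The grid is taken fine enough that the extension adds an error of at most $\rho_0$.

To state the assumptions, write
$$
Kw(\theta)=\int w(x)\,p_\theta(x)\,dx .
$$
For $0<u\le1$, a *$u$-bump of order $k$* is a $C^k$ function $g$ on $\mathbb R^d$, supported in a ball of radius $u$, with $|\nabla^jg|\le u^{-j}$ for $0\le j\le k$.

**Assumptions**

- *(A1) Hölder regression function.* We have $|Y|\le1$. The derivatives of $f$ of order at most $J-1$ are bounded by $A$, and those of order $J-1$ are $(\beta-J+1)$-Hölder with constant $A$.

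- *(A2) Bounded design.* $1/A\le\pi\le A$ on $\Theta$.

- *(A3) Regular family.* For $\theta,\theta'\in\Theta$,
$$
\int xp_\theta=\theta,\qquad p_\theta\le A,\qquad \int e^{|x|/A}p_\theta\le A,\qquad \|p_\theta-p_{\theta'}\|_2\le A|\theta-\theta'| .
$$

- *(A4) Smoothing of order $a$.* For each $u$-bump $g$ of order $r$, we have $Kg\in C^r(\Theta)$, and there is a nonempty set $S$ of at most $A$ points such that
$$
|\nabla^rKg(\theta)|\le Au^d\,\big(u+\operatorname{dist}(\theta,S)\big)^{a-d-r}.
$$

- *(A5) Inverse of order $a$.* For each $u$-bump $g$ of order $2r$, there are $w\in C^r(\mathbb R^d)$ and a nonempty set $S$ of at most $A$ points such that $Kw=g$ on $\Theta$ and
$$
|\nabla^jw(x)|\le Au^d\,\big(u+\operatorname{dist}(x,S)\big)^{-a-d-j},\qquad 0\le j\le r .
$$

Conditions (A4) and (A5) describe ordinary smooth errors without using translation invariance. They hold for every $r$, with a suitable $A$, when $K$ is the restriction to $\Theta$ of a pseudodifferential operator of order $-a$ with an inverse of order $a$. This follows from the kernel estimate used in the proof of Lemma 9. For $d=1$ and $a=2$ it covers Laplace errors. By Beals (1977) it also covers Laplace errors whose scale is a smooth function of $\theta$ sufficiently close to a constant.

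The sets $S$ are arbitrary, so we need not know where $p_\theta$ fails to be smooth. No smoothness of $\pi$ is required.

If the $P_\theta$ share a compact support, (A3) makes $\|p_\theta-p_{\theta'}\|_1$ comparable to $|\theta-\theta'|$. The law of $P_\theta$ then has doubling dimension $d$. For $\beta\le1$, (A1) is then the Hölder condition of Póczos et al.

## 4 Upper and Lower Bounds on Risk

The minimax risk is
$$
R(m,n)=\inf_{\tilde f}\ \sup_{\mathcal M}\ \mathbb E\int_\Theta|\tilde f-f| .
$$
The first theorem bounds the error at every point, and hence bounds $R(m,n)$.

**Theorem 1.** *For all $m\ge3$, $n\ge3$, $t\in\Theta$ and all models in $\mathcal M$,*
$$
\mathbb E|\hat f(t)-f(t)|\le C(\log m)^{5/2}\Big[\rho_0+\min\{\rho_1,\ m^\epsilon\rho_2+\rho_3\}\Big].
$$

**Theorem 2.** *There is $A_0=A_0(d,\beta,a,r)$ such that, for $A\ge A_0$, $m\ge3$ and $n\ge3$,*
$$
R(m,n)\ge c\Big[\rho_0+\min\{m^{-\epsilon}\rho_1,\ \rho_2+\rho_3\}\Big].
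$$
*For $A\ge A_0$ and $n\le2$, there are models in $\mathcal M$ with different regression functions and the same law of the data, and $R(m,n)\ge c$ for all $m$. These statements hold even if $\pi$ is known to be uniform.*

## 5 Proof of Theorem 1

We show that any two accepted models nearly agree at $t$. For small bags, the idea is to take a deconvolution kernel $w$ from the first model and apply it in the second. There it need not produce a function concentrated near $t$. It does produce a function that is smooth away from $O(\log m)$ points. The second regression function therefore has to be resolved finely only near those points, and this keeps $d$ out of the exponent $4a+2$.

We may assume that $m$ exceeds a constant, since the theorem is otherwise trivial. By the inequalities of Chebyshev and Hoeffding,
$$
\mathbb P\Big(|\hat Z-\mathbb EZ|>2\sqrt{\mathbb EZ^2/\lfloor m/k_m\rfloor}\Big)\le e^{-k_m/8}.
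$$
So the true model is accepted with probability at least $1-1/m$. The complementary event adds at most $2/m\le2\rho_0$ to the risk.

From now on, suppose that the true model and a second model, marked by primes, are both accepted. Put $\delta=\sqrt{s^d\log m/m}$. For $Z\in\mathcal Z$,
$$
|\mathbb EZ-\mathbb E'Z|\le C\delta\,\big(1+s^{-d}\,\mathbb EZ^2+s^{-d}\,\mathbb E'Z^2\big)^{1/2}.\tag{2}
$$
Since $s\ge m^{-1/(2\beta+d)}$, we have $\delta/s^d\to0$ uniformly in $n$. It remains to bound $|f(t)-f'(t)|$.

### 5.1 Technical Results

Define
$$
\Lambda(\theta)=1+|\theta-t|^2/s^2,\qquad
\langle F\rangle=\int_\Theta F(\theta)\,\mathbb E[\chi\mid\theta]\,\pi(\theta)\,d\theta,
$$
and define $\langle F\rangle'$ in the same way from the second model.

**Lemma 3.** *In every model in $\mathcal M$,*
$$
c\Lambda^{-r}\le\mathbb E[\chi\mid\theta]\le C\Lambda^{-r},\qquad
\mathbb E[\chi^2\mid\theta]\le C\Lambda^{-2r},\qquad
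\mathbb E\big[|\bar X_j-t|^2\mid\theta\big]\le Cs^2\Lambda .
$$
*Hence $\langle1\rangle\ge cs^d$, and $\langle\Lambda^k\rangle\le C_ks^d$ for $k<r-d/2$.*

For the rest of this subsection the bags are small, and $h$ is the power of two in $[h_0,2h_0)$. Thus
$$
m^{-1/d}\le h\le s=n^{-1/2}.
$$
Scales $u,u'$ are powers of two. The *weight* of a linear combination of bumps is the sum of the absolute values of its coefficients.

We use the following fact without comment. Suppose that $|\nabla^jF|\le Cu^{-j}$ for $j\le k$, and that $F$ is supported in $O(1)$ balls of radius $O(u)$. By a partition of unity, $F$ is a combination of $O(1)$ $u$-bumps of order $k$, of weight $O(1)$.

For $w\in L^2$ with wavelet coefficients $w_\lambda$, let
$$
|w|_*=\min\big(|Kw(t)|,|K'w(t)|\big)+s\sum_\lambda|w_\lambda| .
$$
The next lemma extends (2) from the dictionary to general test functions.

**Lemma 4.** *For $e\in\{0,1\}$, $l\le d$, and $w,v$ with $|w|_*,|v|_*<\infty$,*
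$$
\big|\langle f^eKw\rangle-\langle(f')^eK'w\rangle'\big|\le C\delta\,|w|_*,
$$
$$
\big|\langle(\theta_l-t_l)\,Kw\,Kv\rangle-\langle(\theta_l-t_l)\,K'w\,K'v\rangle'\big|\le Cs\delta\,|w|_*|v|_* .
$$

The following lemma describes what happens when an inverse from one model is used in the other.

**Lemma 5.** *Let $g$ be a $u$-bump of order $2r$, and let $w$ be given by (A5) for $K$. Then $\sum_\lambda|w_\lambda|\le Cu^{d/2-a}$. Moreover, there is a set $S$ of at most $C\log(2/u)$ points such that*
$$
|\nabla^rK'w(\theta)|\le Cu^{d-a}\big(u+\operatorname{dist}(\theta,S)\big)^{a-d-r}\le Cu^{-r}.
$$
*The same holds with $K$ and $K'$ exchanged.*

We also need a kernel for the first model and a sparse approximation of $f'$. Put $N_u=(u/h)^{\epsilon d}\log m$.

**Lemma 6.** *(a) There is a combination $\kappa$ of $O(1)$ $h$-bumps of order $2r$, of weight $O(h^{-d})$, with the following properties. It is supported in a cube $I_t\subset\Theta$ of side $h$ containing $t$, and $\langle\kappa q\rangle=q(t)$ for all polynomials $q$ of degree at most $r$.*

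*(b) Let $S$ contain $t$ and have $O(\log m)$ points. There is a function $g=\sum_{h\le u\le1}g_u$, where $g_u$ is a finite combination of $u$-bumps of order $2r+1$ of weight $O(N_uu^\beta)$, such that $|g(t)-f'(t)|\le Ch^\beta$ and*
$$
|\langle(f'-g)F\rangle'|\le Ch^\beta\log^2m
$$
*for every $F\in C^r(\Theta)$ with $|\nabla^rF|\le h^{-a}\big(h+\operatorname{dist}(\cdot,S)\big)^{a-d-r}$.*

The last lemma is a quantitative form of Hadamard's division lemma.

**Lemma 7.** *If $g$ is a $u$-bump of order $2r+1$, then $g-g(t)=\sum_l(\theta_l-t_l)q_l$ on $\Theta$. Here each $q_l$ is a sum, over $u'\in[u,1]$, of finite combinations of $u'$-bumps of order $2r$ of weight $O(1/u')$.*

### 5.2 Upper bound for small bags

*The test function.* Take $\kappa$ from Lemma 6(a). By (A5) and Lemma 5, there are $w$ and a set $S$ of $O(\log m)$ points such that $Kw=\kappa$ and
$$
|\nabla^rK'w|\le Ch^{-a}\big(h+\operatorname{dist}(\cdot,S)\big)^{a-d-r}.
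$$
We add $t$ to $S$. Since $a>1+d/2$ and $h\le s$, we have $sh^{d/2-a}\ge1$. Therefore
$$
|w|_*\le C\big(h^{-d}+sh^{-a-d/2}\big)\le Csh^{-a-d/2}.\tag{3}
$$

*The representation of $f'$.* Take $g$ from Lemma 6(b) for this set $S$. By Lemma 7,
$$
g-g(t)=\sum_l(\theta_l-t_l)q_l,
$$
where the $u$-bumps in $q_l$ have weight at most
$$
Cu^{-1}\sum_{h\le u'\le u}N_{u'}u'^\beta\le CN_uu^{\beta-1}.
$$
Invert each of these bumps by (A5) in the second model. This gives functions $v_l$ with $K'v_l=q_l$. By Lemma 5, and since $\epsilon d+\beta-1-r<0$,
$$
|\nabla^rKv_l|\le C\sum_uN_uu^{\beta-1-r}\le Ch^{\beta-1-r}\log m .\tag{4}
$$
Lemma 5 also gives
$$
s|v_l|_*\le C\sum_uN_uu^{\beta-1}\big(s+s^2u^{d/2-a}\big)
\le C\log^2m\,\big(h^{-\epsilon d}+s^2h^{\beta-1+d/2-a}\big).\tag{5}
$$
In the last step, each of the two geometric series has $O(\log m)$ terms, and its largest term is at $u=1$ or $u=h$. At $u=h$ we used $sh^{d/2-a}\ge1$ again.

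*The comparison.* By Lemma 6(b),
$$
\langle f'K'w\rangle'
=g(t)\,\langle K'w\rangle'+\sum_l\langle(\theta_l-t_l)\,K'w\,K'v_l\rangle'+O(h^\beta\log^2m).
$$
Lemma 4 applies to every bracket in this identity. Since $Kw=\kappa$, $\langle\kappa\rangle=1$ and $|g(t)|\le C$, we obtain
$$
\langle f\kappa\rangle
=g(t)+\sum_l\langle(\theta_l-t_l)\,\kappa\,Kv_l\rangle
+O\Big(h^\beta\log^2m+\delta|w|_*\big(1+s\max_l|v_l|_*\big)\Big).\tag{6}
$$

Taylor's theorem and Lemma 6(a) give $\langle f\kappa\rangle=f(t)+O(h^\beta)$. Also $g(t)=f'(t)+O(h^\beta)$.

Let $T$ be the Taylor polynomial of $Kv_l$ at $t$ of degree $r-1$. The polynomial $(\theta_l-t_l)T$ has degree at most $r$ and vanishes at $t$, so $\langle(\theta_l-t_l)\kappa T\rangle=0$. By (4) and $\langle|\kappa|\rangle\le C$,
$$
|\langle(\theta_l-t_l)\,\kappa\,Kv_l\rangle|\le Ch^{r+1}h^{\beta-1-r}\log m=Ch^\beta\log m .
$$

Substituting (3) and (5) into (6) now yields
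$$
|f(t)-f'(t)|\le C(\log m)^{5/2}\,h^\beta\left[1+\frac{h^{-\epsilon d}}{\sqrt{mn^{1+d/2}h^{2\beta+2a+d}}}+\frac{1}{\sqrt{mn^{3+d/2}h^{4a+2}}}\right].
$$
The middle term in the bracket is at most $1$, because $h^{-\epsilon d}\le m^\epsilon$ and $h^\beta\ge m^\epsilon\rho_2$. The last term is at most $1$, because $h^\beta\ge\rho_3$.

For small bags, both $m^\epsilon\rho_2$ and $\rho_3$ are at most $\rho_1$. Hence $h^\beta\le C[\rho_0+\min\{\rho_1,m^\epsilon\rho_2+\rho_3\}]$, and the theorem follows in this case.

### 5.3 Upper bound for large bags

Here $\rho_1\le(2h_0)^\beta$, so
$$
s^\beta=\max(\rho_0,\rho_1)\le C\big[\rho_0+\min\{\rho_1,m^\epsilon\rho_2+\rho_3\}\big].
$$
If $n\le2J$, then $s\ge c$ and there is nothing to prove. Otherwise put $z=(\theta-t)/s$. By Lemma 3, each $Z\in\mathcal Z$ has second moment $O(s^d)$ in both models. So (2) gives
$$
\langle f^ez^\alpha\rangle=\langle(f')^ez^\alpha\rangle'+O(\delta),\qquad e\in\{0,1\},\quad|\alpha|\le2J .
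$$

Let $T$ and $T'$ be the Taylor polynomials of $f$ and $f'$ at $t$, of degree $J-1$. Written in the variable $z$, they have bounded coefficients. For $|\alpha|<J$, consecutive terms in the list
$$
\langle Tz^\alpha\rangle,\quad\langle fz^\alpha\rangle,\quad\langle f'z^\alpha\rangle',\quad\langle T'z^\alpha\rangle',\quad\langle T'z^\alpha\rangle
$$
differ by $O(s^{d+\beta}+\delta)$.

By (A2) and Lemma 3, the Gram matrix of these monomials under $\langle\cdot\rangle$ has least eigenvalue at least $cs^d$. Comparing the constant terms of $T$ and $T'$ gives
$$
|f(t)-f'(t)|\le C(s^\beta+\delta s^{-d})\le Cs^\beta\sqrt{\log m}.
$$
This proves Theorem 1. $\square$

## 6 Proof of Theorem 2

We change the sign of $f$ on a small cube, and at the same time transform the family so that the law of $(Y,X_1,X_2)$ stays exactly the same. A third observation can detect the change, but only through the variation of the family across that small cube.

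### 6.1 The hypotheses

Let $L=r^2$ and $N=2^{2L+1}$, and let $e_1$ be the first coordinate vector. Constants in this section do not depend on $A$.

**Lemma 8.** *There are a nonzero $\Psi\in C_c^\infty((0,1)^d)$ and an orthogonal operator $U$ on $L^2([0,1]^d)$ such that:*

1. *$Uq=q$ and $\int\Psi q=0$ for polynomials $q$ of degree at most $L$.*
2. *$U(\Psi g)=-\Psi\,Ug$ for all $g$.*
3. *Both $U$ and $U^{-1}$ have the form $g\mapsto g+\sum_{|i|<N}a_i\,g(\cdot+ie_1/N)$. Each $a_i$ is in $C_c^\infty((0,1)^d)$ and vanishes unless the shifted point lies in the cube.*

Let $\varphi_0$ be the density proportional to $\prod_l\operatorname{sech}x_l$. Let $\Phi$ be a smooth symmetric density supported in the unit ball, with nonnegative Fourier transform. A convolution square will do. Put $\Phi_j=2^{jd}\Phi(2^j\cdot)$ and
$$
\varphi=\tfrac12\varphi_0+\tfrac12(1-2^{-a})\sum_{j\ge0}2^{-ja}\Phi_j,\qquad p_\theta(x)=\varphi(x-\theta).
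$$

Partition $\Theta$ into cubes $I$ of side $h$, where $1/h$ is an integer. Let $\Psi_I$ and $U_I$ be the copies of $\Psi$ and $U$ on $I$ under the affine change of variable. For $\omega=(\omega_I)$ with entries in $\{0,1\}$, let $U_\omega$ act as $U_I$ on the cubes with $\omega_I=1$, and as the identity elsewhere. Define
$$
f_\omega=c_0h^\beta\sum_I(-1)^{\omega_I}\Psi_I,\qquad
p^\omega_\theta(x)=\big(U_\omega\,p_{\cdot}(x)\big)(\theta).
$$
The constant $c_0$ is small enough that $|f_\omega|\le1/2$ and (A1) holds.

Let $\pi$ be uniform, and let $Y\in\{-1,1\}$ have conditional mean $f_\omega(\theta)$. We consider two collections of models. The *fixed-family* collection pairs $f_\omega$ with $p$. The *moving-family* collection pairs $f_\omega$ with $p^\omega$.

Let $\|\cdot\|_H$ be the norm of $H=L^2(dx/\varphi_0)$. On each cube $I$ write $p_\theta=T_\theta+G_\theta$, where $T_\cdot(x)$ is the $L^2(I)$ projection of $p_\cdot(x)$ onto polynomials of degree less than $r$.

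**Lemma 9.** *There are $h_*>0$ and $A_0$ such that both collections lie in $\mathcal M$ whenever $h\le h_*$ and $A\ge A_0$. Moreover $c\varphi_0\le p^\omega_\theta\le C\varphi_0$, and*
$$
\|p^\omega_\theta-p^\omega_{\theta'}\|_H\le C|\theta-\theta'|,\qquad
\|p^\omega_\theta-p_\theta\|_H\le Ch,\qquad
\|G_\theta\|_H+\|(U_IG)_\theta\|_H\le Ch^{a-d/2}.
$$

### 6.2 Divergence between neighboring hypotheses

Let $\omega$ and $\omega'$ differ only at $I$, with $\omega_I=0$. In the moving-family collection, a labelled bag has density
$$
Q_\omega(y,x)=\frac12\int_\Theta\big(1+yf_\omega(\theta)\big)\prod_{j=1}^np^\omega_\theta(x_j)\,d\theta .
$$
Only $\theta\in I$ contributes to $\Delta=Q_\omega-Q_{\omega'}$. By Lemma 8(2) and orthogonality,
$$
\int_I(1+yf_{\omega'})\,U_Ig_1\,U_Ig_2=\int_I(1+yf_\omega)\,g_1g_2\qquad\text{for all }g_1,g_2\in L^2(I).\tag{7}
$$
Taking $g_j=p_\cdot(x_j)$ shows that $\Delta=0$ for $n=2$, and therefore also for $n=1$.

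Now let $n\ge3$, $s=n^{-1/2}$ and $h\le s/2$. Choose a cube $B$ of side $s$ with $I\subset B\subset\Theta$. Then $Q_\omega\ge\frac14\int_B(p_b^\omega)^{\otimes n}db$. By convexity of $x\mapsto1/x$, the chi-square divergence $D_I$ between the two laws satisfies
$$
D_I=\sum_y\int\frac{\Delta^2}{Q_\omega}\le Cs^{-d}\max_y\,\sup_{b\in B}\|\Delta(y,\cdot)\|_b^2,\tag{8}
$$
where $\|\cdot\|_b$ is the norm of $L^2\big(dx/(p_b^\omega)^{\otimes n}\big)$.

Put $\tau_1=h/s$ and $\tau_2=h^{a-d/2}/s$, so that $\tau_2\le\tau_1\le1/2$. Let $\theta_I$ be the center of $I$. For $\theta\in I$ and complex $z_1,z_2$, define
$$
V=T_{\theta_I}+z_1(T_\theta-T_{\theta_I})+z_2G_\theta,\qquad
V^{\otimes n}=\sum_{j,k}z_1^jz_2^k\,F_{jk}(\theta).
$$
At $z_1=z_2=1$ we recover $p_\theta^{\otimes n}$. Define $\tilde F_{jk}$ in the same way with $U_IG$ in place of $G$. Since $U_IT=T$, these terms sum to $(p_\theta^{\omega'})^{\otimes n}$.

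The projection preserves constants, so $\int T_\theta\,dx=1$ and $\int G_\theta\,dx=\int(U_IG)_\theta\,dx=0$. Thus $\int V\,dx=1$. If $|z_i|\le1/\tau_i$ for $i=1,2$, Lemma 9 gives $\|V-p_b^\omega\|_H\le Cs$. Consequently
$$
\|V^{\otimes n}\|_b^2=\Big(1+\int\frac{|V-p_b^\omega|^2}{p_b^\omega}\Big)^n\le(1+C/n)^n\le C .
$$
Cauchy's estimate for the coefficients now gives
$$
\|F_{jk}(\theta)\|_b+\|\tilde F_{jk}(\theta)\|_b\le C\tau_1^j\tau_2^k .\tag{9}
$$

We have
$$
\Delta=\frac12\sum_{j,k}\int_I\Big[(1+yf_\omega)F_{jk}-(1+yf_{\omega'})\tilde F_{jk}\Big]d\theta .
$$
Fix $x_1,\dots,x_n$. Three kinds of terms vanish by (7) and Lemma 8(1).

- If $k=0$ and $j\le r$, then $F_{jk}=\tilde F_{jk}$ is a polynomial in $\theta$ of degree at most $L$. Take this polynomial as $g_1$, and take $g_2=1$.
- If $k=1$ and $j\le r$, then $F_{jk}$ is a sum of products of such a polynomial with one factor $G_\theta(x_i)$. Take these as $g_1$ and $g_2$.
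- If $k=2$ and $j=0$, then $F_{jk}$ is a combination of products $G_\theta(x_i)G_\theta(x_{i'})$ with coefficients free of $\theta$. Take the two factors as $g_1$ and $g_2$.

Summing (9) over the remaining terms,
$$
\|\Delta(y,\cdot)\|_b\le Ch^d\big(\tau_1^{r+1}+\tau_1\tau_2^2+\tau_2^3\big)\le Ch^d\big(\tau_1^{r+1}+\tau_1\tau_2^2\big).
$$
By (8), the moving-family collection satisfies
$$
D_I\le C\big[(h\sqrt n)^{2r+2}+n^{3+d/2}h^{4a+2}\big].\tag{10}
$$

In the fixed-family collection, $\Delta=y\sum_{j,k}\int_If_\omega F_{jk}$. The terms with $k=0$ and $j\le r$ vanish by Lemma 8(1). The same argument gives $\|\Delta(y,\cdot)\|_b\le Ch^{d+\beta}(\tau_1^{r+1}+\tau_2)$, and so
$$
D_I\le C\big[(h\sqrt n)^{2r+2}+n^{1+d/2}h^{2\beta+2a+d}\big].\tag{11}
$$
Revealing $\theta$ can only increase the divergence. So in the fixed-family collection we also have, without the restriction $h\le s/2$,
$$
D_I\le Ch^{2\beta+d}.\tag{12}
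$$

### 6.3 Completing the proof

Suppose that $D_I\le1/m$ for all neighboring pairs. The divergence for $m$ bags is then at most $e-1$. There are $h^{-d}$ cubes, and $\int_I|f_\omega-f_{\omega'}|\ge ch^{\beta+d}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $R(m,n)\ge ch^\beta$.

By (12), (11) and (10) respectively, this condition holds when $h^\beta$ is a small enough constant multiple of
$$
\rho_0,\qquad \min\{m^{-\beta/(2r+2)}\rho_1,\ \rho_2\},\qquad \min\{m^{-\beta/(2r+2)}\rho_1,\ \rho_3\}.
$$
Rounding $1/h$ up to an integer affects only the constants. Since $\beta/(2r+2)\le\epsilon$, the largest of the three bounds proves the claim for $n\ge3$. For $n\le2$ the moving-family collection has $D_I=0$, and we take a fixed $h\le h_*$. $\square$

## 7 Bag Size

We read the theorems in two cases, according to whether the bags grow.

First let $n\ge3$ be bounded. Then $\rho_3$ dominates $\rho_2$ exactly when $\beta<a+1-d/2$. For such $\beta$, any fixed $r$ that is large enough, and $A\ge A_0$,
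$$
c\,m^{-\frac{\beta}{4a+2}}\le R(m,n)\le C(\log m)^{5/2}\,m^{-\frac{\beta}{4a+2}} .
$$
This range contains every $\beta\le2$, and so every smoothness considered by Póczos et al. The exponent has a simple interpretation. Two observations detect structure at scale $h$ with a signal of size $h^{2a}$. Locating that structure to within $h$ takes a third observation and costs another factor $h$. So $mh^{4a+2}$ must be large.

For $\beta\ge a+1-d/2$, the rate is $m^{-\beta/(2\beta+2a+d)}$ up to $m^\epsilon$ and logarithms. This is the deconvolution rate. By (11), it could not be improved even if the family were known.

Second, let $n=m^\nu$. As an example take $d=1$, $\beta=1$ and $a=2$. Then (1) is of order $m^{-\gamma}$, with $\gamma$ as follows.

| Range of $\nu$ | Active term | $\gamma$ |
|---|---|---|
| $0<\nu\le6/19$ | $\rho_3$ | $(2+7\nu)/20$ |
| $6/19\le\nu\le1/2$ | $\rho_2$ | $(2+3\nu)/14$ |
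| $1/2\le\nu\le2/3$ | $\rho_1$ | $\nu/2$ |
| $\nu\ge2/3$ | $\rho_0$ | $1/3$ |

The results carry over to the excess prediction risk $\mathbb E|\hat Y-f(\theta_{m+1})|$ of Póczos et al., where $\hat Y$ may use a new bag of size $n_*$ from $P_{\theta_{m+1}}$.

**Corollary 10.** *Let $m,n\ge3$. The minimax excess prediction risk is at most the bound of Theorem 1 plus $Cn_*^{-\min(\beta,1)/2}$. If $A\ge A_0$ and $n_*\le\rho_3^{-(2a-d)/\beta}$, it is at least a constant multiple of the bound of Theorem 2.*

**Proof.** For the upper bound, evaluate $\hat f$ at the projection of the new bag's mean onto $\Theta$. This point is independent of $\hat f$, and its mean squared distance from $\theta_{m+1}$ is $O(1/n_*)$. Now apply Theorem 1 and (A1).

For the lower bound, reveal $\theta_{m+1}=\theta\in I$. In the fixed-family collection, the new bag carries no information about $\omega$. In the moving-family collection, Lemma 9 shows that each new observation has divergence at most $Ch^{2a-d}$ between neighbors. The choice of $h$ in Section 6.3 satisfies $n_*h^{2a-d}\le1$, so the divergence of all the data remains bounded. The two-point inequality then bounds the error at $\theta$, averaged over $\omega$, below by $ch^\beta|\Psi_I(\theta)|$. Integrate over $\theta$. $\square$

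**Remark.** Let $\beta\le1$, let $n\ge3$ be bounded, and let $r$ be large. The two bounds in the corollary then agree up to logarithms for
$$
m^{2/(4a+2)}\le n_*\le m^{(2a-d)/(4a+2)}.
$$
This range is nonempty because $a>1+d/2$. Only the bag used for prediction has to be large.

## 8 Discussion and Conclusion

We have determined how the number and the size of the bags govern distribution regression over an unknown family indexed by its mean. Three observations per training bag are necessary and sufficient for uniform consistency. The cost of not knowing the family is the single term $\rho_3$. For bounded bags it changes the exponent exactly when $\beta<a+1-d/2$.

The bounds leave a logarithmic gap throughout, and a factor $m^\epsilon$ with $\epsilon=O(1/r)$ in the two middle regimes. The estimator uses the parameters of the class and searches over models, so we make no claim about adaptation or computation. Assumption (A5) excludes supersmooth families such as the Gaussian location family, for which we expect logarithmic rates when the bags are bounded. Families whose dimension is smaller than that of the sample space are also not covered.

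## Supplementary material

### Proof of Lemma 3

Each group has at least $cn$ observations, and $s\ge n^{-1/2}$. By (A3) and Rosenthal's inequality, $\zeta_j=(\bar X_j-\theta)/s$ has bounded conditional moments of every fixed order. This gives the third inequality.

From $1+|x+y|^2\le2(1+|x|^2)(1+|y|^2)$ we get
$$
2^{-r}\Lambda^{-r}(1+|\zeta_0|^2)^{-r}\le\chi\le2^r\Lambda^{-r}(1+|\zeta_0|^2)^r .
$$
Take conditional moments, using Jensen's inequality for the lower bound. When $n=3$ and $\chi=1$, the claims hold because $\Lambda\le C$. The bounds on $\langle\cdot\rangle$ follow from (A2) and the substitution $\theta=t+sz$. $\square$

### Proof of Lemma 4

Since $\|p_\theta\|_2\le\sqrt A$, we have $|K\psi_\lambda|\le A$. For retained $\lambda$, choose a grid point $b_\lambda$ within $s$ of $K\psi_\lambda(t)$. For the other $\lambda$, put $b_\lambda=0$. Let $\phi_\lambda=(\psi_\lambda-b_\lambda)/s$.

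*Retained $\lambda$.* By (A3), both $K\phi_\lambda$ and $K'\phi_\lambda$ are $(A/s)$-Lipschitz. In both models, the conditional variance of $\hat P_j\phi_\lambda$ is at most $CA/(ns^2)\le C$. With $M_\lambda=|K'\phi_\lambda(t)|$, it follows that
$$
\mathbb E\big[(\hat P_j\phi_\lambda)^2\mid\theta\big]\le C\Lambda,\qquad
\mathbb E'\big[(\hat P_j\phi_\lambda)^2\mid\theta\big]\le C(\Lambda+M_\lambda^2).
$$
Take $Z=\chi\hat P_1\phi_\lambda$. Lemma 3 gives $|\mathbb EZ|\le Cs^d$ and $|\mathbb E'Z|\ge cs^dM_\lambda-Cs^d$. On the other hand, (2) gives $|\mathbb EZ-\mathbb E'Z|\le C\delta(1+M_\lambda)$. Since $\delta/s^d\to0$, we conclude that $M_\lambda\le C$.

The groups are conditionally independent. So every statistic in $\mathcal Z$ built from $1$ and these $\phi_\lambda$ has second moment at most $C\int\Lambda^{3-2r}\le Cs^d$ in both models. By (2), its two expectations differ by $O(\delta)$. In the first model these expectations are
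$$
\langle f^eK\phi\rangle\qquad\text{and}\qquad s^{-1}\langle(\theta_l-t_l)\,K\phi\,K\tilde\phi\rangle .\tag{13}
$$

*Other $\lambda$.* If the scale is below $m^{-4}$, then $|K\psi_\lambda|\le A\|\psi_\lambda\|_1\le Cm^{-2}$. If the support avoids $\{|x|\le m\}$, then $|K\psi_\lambda|\le(A^2e^{-m/A})^{1/2}\le Cm^{-2}$ by the Cauchy–Schwarz inequality. The same bounds hold for $K'$.

Since $s\delta\ge m^{-2}$, we have $|K\phi_\lambda|+|K'\phi_\lambda|\le C\delta$. So every quantity (13) that involves such a $\lambda$ is itself $O(\delta)$, in both models.

*General $w$.* We have shown that $b_\lambda$ is within $Cs$ of both $K\psi_\lambda(t)$ and $K'\psi_\lambda(t)$, for every $\lambda$. Put $w_\varnothing=\sum_\lambda w_\lambda b_\lambda$. Then $|w_\varnothing|\le C|w|_*$, and
$$
Kw=w_\varnothing+\sum_\lambda sw_\lambda K\phi_\lambda,\qquad
K'w=w_\varnothing+\sum_\lambda sw_\lambda K'\phi_\lambda .
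$$
Both series converge uniformly. The absolute values of the coefficients sum to at most $C|w|_*$. Expand $v$ in the same way and use bilinearity. $\square$

### Proof of Lemma 5

Let $S_0$ be the set in (A5). Let $\eta$ be smooth, equal to $1$ on the unit ball, and zero outside the ball of radius $2$. Put
$$
\eta_{u'}(x)=1-\prod_{x_0\in S_0}\Big(1-\eta\big((x-x_0)/u'\big)\Big).
$$
Then
$$
w=\eta_uw+\sum_{u\le u'<1}(\eta_{2u'}-\eta_{u'})w+(1-\eta_1)w .
$$
By (A5), the part at scale $u'<1$ is a combination of $O(1)$ $u'$-bumps of order $r$, of weight $O(u^du'^{-a-d})$. A unit-scale partition of unity writes what remains as a series of $1$-bumps of weight $O(u^d)$, because $\sum_{k\in\mathbb Z^d}(1+|k|)^{-a-d}<\infty$.

Consider the wavelet coefficients of a $u'$-bump. At a scale $2^{-j}\ge u'$ there are $O(1)$ nonzero coefficients, each of size $O(u'^d2^{jd/2})$. At a finer scale there are $O((2^ju')^d)$, each of size $O(2^{-jd/2}(2^ju')^{-d})$ by the vanishing moments. Their absolute sum is therefore $O(u'^{d/2})$. Hence
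$$
\sum_\lambda|w_\lambda|\le C\sum_{u\le u'\le1}u^du'^{-a-d/2}\le Cu^{d/2-a}.
$$

Now apply (A4) for $K'$ to each bump. Let $S$ consist of the origin and the sets attached to the $O(\log(2/u))$ bumps of scale less than $1$. Since $a-d-r<0$,
$$
|\nabla^rK'w|\le C\sum_{u\le u'<1}u^du'^{-a}\big(u+\operatorname{dist}(\cdot,S)\big)^{a-d-r}+Cu^d .
$$
The sum over $u'$ is geometric. The last term is absorbed because $\operatorname{dist}(\cdot,S)\le\sqrt d$ on $\Theta$. $\square$

### Proof of Lemma 6

We begin with a fact about a single cube. Let $I$ have side $u$, and let $W$ satisfy $cW_I\le W\le CW_I$ on $I$ for some number $W_I>0$. Let $\eta_I$ be the copy on $I$ of a fixed nonnegative, nonzero function in $C_c^\infty((0,1)^d)$.

Write polynomials of degree at most $r$ in the rescaled coordinates of $I$. The form $(q,\tilde q)\mapsto\int\eta_Iq\tilde qW$ then has eigenvalues comparable to $W_Iu^d$. So a linear functional of norm $M$ on these polynomials can be written as $\tilde q\mapsto\int\eta_Iq\tilde qW$, with the coefficients of $q$ bounded by $CM/(W_Iu^d)$.

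*(a)* Let $I_t$ be a dyadic cube of side $h$ containing $t$. On it, $W=\pi\,\mathbb E[\chi\mid\theta]$ is comparable to $1$, because $h\le s$. Represent the functional $\tilde q\mapsto\tilde q(t)$ as above, and put $\kappa=\eta_{I_t}q$.

*(b) An expansion of $f'$.* On $\Theta$ we can write
$$
f'=\sum_Qu_Q^\beta\,g_Q .\tag{14}
$$
The sum runs over the dyadic subcubes $Q$ of $\Theta$, with sides $u_Q$. Each $g_Q$ is smooth, is supported in the concentric cube $3Q$, and satisfies $|\nabla^jg_Q|\le C_ju_Q^{-j}$.

To see this, take at each scale a smooth partition of unity $\{\zeta_Q\}$ on $\Theta$, with $\zeta_Q$ supported in $3Q$. Let $T_Q$ be the Taylor polynomial of $f'$ of degree $J-1$ at the center of $Q$. The functions $f_u=\sum_{u_Q=u}\zeta_QT_Q$ converge uniformly to $f'$, and
$$
f_u-f_{2u}=\sum_{u_Q=u}\zeta_Q\sum_{u_{\tilde Q}=2u}\zeta_{\tilde Q}\,(T_Q-T_{\tilde Q}).
$$
When the supports overlap, $T_Q-T_{\tilde Q}$ is $O(u^\beta)$ on $Q$. Since it is a polynomial, its $j$-th derivatives are $O(u^{\beta-j})$ on $3Q$. This proves (14).

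*A graded partition.* Put $D(u)=2\sqrt d\,u(u/h)^\epsilon$. Call $Q$ *near* if $u_Q\ge h$ and $\operatorname{dist}(Q,S)\le D(u_Q)$. Starting from $\Theta$, subdivide every near cube of side greater than $h$. The resulting leaves partition $\Theta$.

Each leaf either has side $h$ or is not near, and its parent is near. There are $O(N_u)$ near cubes and leaves of side $u$. A leaf containing $t$ has side $h$.

Let $\theta$ lie in a leaf $I$. Because the parent of $I$ is near, $\operatorname{dist}(\theta,S)\le5D(u_I)$. Suppose that $\theta\in3Q$ for a cube $Q$ that is not near. Then either $u_Q<h$, or $\operatorname{dist}(\theta,S)\ge D(u_Q)/2$. In both cases $u_Q\le10u_I$. So the sum $\tilde g$ of the near terms in (14) satisfies $|f'-\tilde g|\le Cu_I^\beta$ on $I$.

*Correcting the moments.* The function $W'=\pi'\,\mathbb E'[\chi\mid\theta]$ is comparable to a constant on each leaf $I$. This follows from Lemma 3, because either $u_I=h\le s$ or $\operatorname{dist}(I,t)\ge u_I$.

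By the fact at the start of the proof, there is a polynomial $q_I$ with coefficients $O(u_I^\beta)$ such that
$$
\int_I(f'-\tilde g-\eta_Iq_I)\,q\,W'=0\qquad\text{whenever }\deg q\le r .
$$
Put $g=\tilde g+\sum_I\eta_Iq_I$. This function has the stated form, and $|f'-g|\le Cu_I^\beta$ on each leaf. In particular $|f'(t)-g(t)|\le Ch^\beta$.

*The error.* On a leaf $I$ of side $u$, subtract from $F$ a Taylor polynomial of degree $r-1$. Since $W'\le C$, the leaf contributes at most
$$
Cu^{\beta+d+r}h^{-a}\big(h+\operatorname{dist}(I,S)\big)^{a-d-r}
$$
to $|\langle(f'-g)F\rangle'|$. For $u=h$ this is $O(h^\beta)$. For $u>h$ we have $\operatorname{dist}(I,S)>D(u)$. Using $\epsilon(r-a)=a+\beta$, the contribution is then at most
$$
Cu^{a+\beta}h^{-a}(u/h)^{\epsilon(a-d-r)}=Ch^\beta(u/h)^{-\epsilon d}.
$$
Each of the $O(\log m)$ scales therefore contributes $O(h^\beta\log m)$. $\square$

### Proof of Lemma 7

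Suppose that $F$ satisfies $|\nabla^jF|\le Cu'^{-j}$ for $j\le2r$, is supported in a ball of radius $O(u')$, and vanishes within distance $u'$ of $t$. Then
$$
F=\sum_l(\theta_l-t_l)\cdot\frac{(\theta_l-t_l)F}{|\theta-t|^2},
$$
and each quotient is a combination of $u'$-bumps of weight $O(1/u')$. This settles the case in which $g$ vanishes within distance $u$ of $t$.

Otherwise $g$ is supported within distance $3u$ of $t$. Let $\eta_u$ be a rescaled smooth cutoff, equal to $1$ within distance $3u$ of $t$ and to $0$ beyond distance $6u$. Then
$$
g-g(t)=\eta_u\,(g-g(t))-g(t)\sum_{u'\ge u}(\eta_{2u'}-\eta_{u'}).
$$
The first term equals
$$
\sum_l(\theta_l-t_l)\,\eta_u\int_0^1\partial_lg\big(t+y(\theta-t)\big)\,dy,
$$
which has the required form. Each term of the series is covered by the first paragraph. Terms with $3u'>\sqrt d$ vanish on $\Theta$. The $O(1)$ remaining terms with $u'>1$ are counted at scale $1$. $\square$

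### Proof of Lemma 8

Define signs $\sigma_0,\dots,\sigma_{N-1}$ by
$$
\sum_k\sigma_kz^k=\prod_{i=0}^{2L}\big(1-z^{2^i}\big).
$$
The product has a zero of order $2L+1$ at $z=1$. This gives Prouhet's identities $\sum_k\sigma_kk^j=0$ for $0\le j\le2L$.

Let $E=\operatorname{diag}(\sigma_k)$, and let $V\subset\mathbb R^N$ be the space of polynomial sequences of degree at most $L$. The identities say that $V\perp EV$. The symmetric involution $E$ has trace zero on $\mathbb R^N$ and on $V\oplus EV$. So on the orthogonal complement it has equally many orthonormal eigenvectors $v_i^+$ and $v_i^-$, with eigenvalues $+1$ and $-1$. Let $W$ be spanned by $V$ and the vectors $v_i^++v_i^-$. Then $W^\perp=EW$.

The dimension $N/2$ of $EW$ is even. Let $O_\alpha$ be the identity on $W$, and let it rotate by the angle $\alpha$ in each of $N/4$ orthogonal planes spanning $EW$. Then $O_0$ is the identity and every $O_\alpha$ fixes $V$. The half-turn $O_*$ equals $-1$ on $EW$, so $O_*E=-EO_*$.

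Let $\Sigma=(0,1/N)\times(0,1)^{d-1}$. Identify a function $g$ on the unit cube with the vector-valued function
$$
\vec g(y)=\big(g(y+ke_1/N)\big)_{k=0}^{N-1},\qquad y\in\Sigma .
$$
Choose a nonzero $b\in C_c^\infty(\Sigma)$. Choose $\alpha\in C_c^\infty(\Sigma)$ such that $O_{\alpha(y)}=O_*$ on the support of $b$. Define
$$
\vec\Psi(y)=b(y)\,(\sigma_k)_k,\qquad \overrightarrow{Ug}(y)=O_{\alpha(y)}\,\vec g(y).
$$

Then $U$ is orthogonal. A polynomial $q$ of degree at most $L$ has $\vec q(y)\in V$ for each $y$. Together with Prouhet's identities, this gives (1). Multiplication by $\Psi$ acts as $b(y)E$, which gives (2). Finally, $O_{\pm\alpha(y)}$ is smooth in $y$ and equals the identity near the boundary of $\Sigma$, which gives (3). $\square$

### Proof of Lemma 9

*Two properties of $U_\omega$.* Let $\Gamma=\{ihe_1/N:|i|<N\}$. By Lemma 8(3), the support of $U_\omega^{\pm1}g$ lies in $\operatorname{supp}g+\Gamma$. For $0\le j\le L+1$ we also have
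$$
\sup_I|\nabla^jU_\omega^{\pm1}g|\le C\sup_I|\nabla^jg| .\tag{15}
$$
For $j=0$ this is immediate. For $j\ge1$, subtract from $g$ a Taylor polynomial of degree $j-1$ on $I$, which $U_I^{\pm1}$ fixes. The $i$-th derivatives of the remainder are at most $Ch^{j-i}\sup_I|\nabla^jg|$. The $i$-th derivatives of the rescaled coefficients in Lemma 8(3) are $O(h^{-i})$. Leibniz's rule gives (15).

The same proof applies to $H$-valued functions. Since $U_\omega^{\pm1}$ is the identity near the faces of the cubes, it creates no discontinuities there.

*Norm bounds and (A3).* Every derivative of $\varphi_0(x-\theta)$ is $O(\varphi_0(x))$ for $\theta\in\Theta$. The functions $\Phi_j(\cdot-\theta)$ are supported in a fixed compact set, and
$$
\|\nabla_\theta^k\,\Phi_j(\cdot-\theta)\|_H\le C_k2^{j(k+d/2)}.
$$
Since $a>1+d/2$, the map $\theta\mapsto p_\theta$ is $C^1$ into $H$ with bounded derivative. By (15), so is $\theta\mapsto p^\omega_\theta$. Since $U_I$ fixes constants, we also get $\|p_\theta^\omega-p_\theta\|_H\le Ch$.

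On a cube $I$, replace $\varphi_0$ and the terms with $2^{-j}\ge h$ by their Taylor polynomials in $\theta$ of degree $r-1$, and drop the other terms. The error in $H$ is at most
$$
Ch^r+C\sum_j2^{-j(a-d/2)}\min\{1,(2^jh)^r\}\le Ch^{a-d/2}.
$$
The polynomial projection is bounded in the supremum norm, uniformly in $I$. Hence $\|G_\theta\|_H\le Ch^{a-d/2}$, and (15) gives the same bound for $U_IG$.

Since $a>d$, we have $c\varphi_0\le p_\theta\le C\varphi_0$. The oscillation of $p_\cdot(x)$ on $I$ is at most
$$
C\varphi_0(x)\Big(h+\sum_j2^{-j(a-d)}\min\{1,2^jh\}\Big),
$$
and the factor in parentheses tends to zero with $h$. Since $U_I$ fixes constants, $|p_\theta^\omega-p_\theta|$ is at most $C$ times this oscillation. So $c\varphi_0\le p_\theta^\omega\le C\varphi_0$ for $h\le h_*$. Finally, $U_I$ fixes $1$ and the coordinate functions, so $p^\omega_\theta$ has mass $1$ and mean $\theta$. This proves (A3).

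*(A4).* The operator of the family $p^\omega$ is $g\mapsto U_\omega(\varphi*g)$. Let $g$ be a $u$-bump of order $r$ centered at $x_0$, and put $S=(x_0+\Gamma)\cup\{0\}$.

The function $U_\omega(\Phi_j*g)$ is supported within distance $u+2^{-j}$ of $S$. By (15), its $r$-th derivatives are at most $Cu^d(u+2^{-j})^{-d-r}$. Multiply by $2^{-ja}$ and sum over $j$.

Everywhere the sum is $O(u^{a-r})$. At a point at distance $\varrho>2u$ from $S$, only the terms with $2^{-j}\ge\varrho/2$ contribute, and the sum is $O(u^d\varrho^{a-d-r})$. The term coming from $\varphi_0$ is $O(u^d)$, which is admissible on $\Theta$ because $0\in S$. This proves (A4).

*(A5).* Apart from a positive Schwartz function, $\hat\varphi(\xi)$ is a positive multiple of $\sum_j2^{-ja}\hat\Phi(2^{-j}\xi)$. Since $\hat\Phi$ is a nonnegative Schwartz function with $\hat\Phi(0)=1$,
$$
\hat\varphi(\xi)\ge c(1+|\xi|)^{-a},\qquad |\nabla^k\hat\varphi(\xi)|\le C_k(1+|\xi|)^{-a-k}.
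$$
Thus $1/\hat\varphi$ is a symbol of order $a$. For a $u$-bump $g$ of order $2r$ centered at $x_0$, define $w$ by $\hat w=\hat g/\hat\varphi$. Then $\varphi*w=g$.

For $j\le r$, the derivatives $\nabla^jw$ arise from $g$ through symbols of order $b=a+j$. An operator with a symbol of order $b>-d$ has a kernel bounded by $C|z|^{-d-b}$ away from the diagonal (Stein, 1993, Chapter VI, §4). Hence
$$
|\nabla^jw(x)|\le Cu^d|x-x_0|^{-d-b}\qquad\text{for }|x-x_0|\ge2u .
$$
For the other $x$, Fourier inversion and $2r>b+d$ give
$$
|\nabla^jw(x)|\le C\int(1+|\xi|)^b\,u^d(1+u|\xi|)^{-2r}\,d\xi\le Cu^{-b}.
$$
This proves (A5) for the family $p$.

For the family $p^\omega$, we solve $\varphi*w=U_\omega^{-1}g$. By the support property, (15) and $2r\le L+1$, the right side is a combination of $O(1)$ $u$-bumps of order $2r$, of weight $O(1)$. Invert each of them, and let $S$ be the set of their centers.

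None of the constants depends on $h$, $\omega$ or $A$, so a single $A_0$ serves for all the models. The fixed family is the case $\omega=0$. $\square$
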